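\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\agg}{\textsc{AggreVaTe}\xspace}
\newcommand{\nrpi}{\textsc{NRPI}\xspace}
\newcommand{\drpi}{\textsc{DRPI}\xspace}

\title{Doubly Robust Policy Search\\via No-Regret Learning with Repeated Rollouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expert can guide policy search through its cost-to-go, as in \agg, or through the states it visits, as in No-Regret Policy Iteration (\nrpi). Against a policy whose values and state distribution differ from the expert's by $E$ and $D$, the first method loses order $E$ and the second order $D$. We ask whether a learner with both kinds of advice can lose only the product $DE$. The answer depends on how many rollouts it may launch from one state. With one rollout, the better of the two existing methods is optimal up to logarithmic factors. With $2j$ or $2j+1$ rollouts, the optimal error is $\min\{D,D^{1-1/(2j)}E\}$ up to horizon factors. With unrestricted rollouts the product is attainable, and for two actions we determine the optimal error up to a constant, including its dependence on the horizon and the sample size. The improved guarantees come from one reduction to online convex optimization, which assumes neither realizability nor completeness of the policy class.
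\end{abstract}

\section{Introduction}

A learner is often unable to reproduce the expert that trains it. The reasonable goal is then to match a good policy $\pi'$ in the learner's own class, and the expert is useful to the extent that it resembles $\pi'$.

Ross and Bagnell \cite{RB14} give two reductions to no-regret learning, which exploit two kinds of resemblance. \agg runs the learner and then the expert. Over $T$ steps it loses $O(TE)$ to $\pi'$ if the expert's cost-to-go is within $E$ of that of $\pi'$. \nrpi runs the expert and then the learner. Like PSDP \cite{BKNS03}, it loses $O(TD)$ if the expert's state distribution is within $D$ of that of $\pi'$. Running both gives the smaller of the two errors.

Yet one expert supplies both kinds of advice, and each might repair the other. Consider a student driver who leaves the instructor's route on one trip in a hundred, and whose future cost the instructor predicts to within one percent. The student can practice directly on the route, and needs the prediction only when off it. We might hope for an error of one part in ten thousand. \emph{Can the errors of \agg and \nrpi be made to multiply?}

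We show that they can, using a method we call Doubly Robust Policy Iteration (\drpi). We also show that what is achievable is governed by the number $m$ of rollouts that may share a state. When $D=E=\varepsilon$, the best error attainable with polynomially many samples is the following, up to factors polynomial in $T$.
\begin{center}
\begin{tabular}{l|ccccc}
rollouts $m$ & $1$ & $2,\ 3$ & $4,\ 5$ & $2j,\ 2j+1$ & unrestricted\\ \hline
error & $\varepsilon$ & $\varepsilon^{3/2}$ & $\varepsilon^{7/4}$ & $\varepsilon^{2-1/(2j)}$ & $\varepsilon^2$\rule{0pt}{2.6ex}
\end{tabular}
\end{center}
Thus a second rollout achieves something that no polynomial number of single rollouts can, while a third does not improve the exponent.

\section{Policy Search with Two Kinds of Advice}

\subsection{Preliminaries}

We work in a finite MDP with horizon $T$ and action set $A$, where time is part of the state. Costs are non-negative, possibly random, and scaled so that every trajectory has total cost at most $1$. For a Markov policy $\pi$, let $C_t^\pi$, $P_t^\pi$ and $d_t^\pi$ be its expected cost, transition kernel and state distribution at time $t$. Let $V_t^\pi$ be its cost-to-go from time $t$, and $J(\pi)$ its expected total cost. We write $P^\pi_{u\to t}=P_u^\pi\cdots P_{t-1}^\pi$, which is the identity if $u=t$, and $\ip{\mu}{f}=\sum_s\mu(s)f(s)$.

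The \emph{advice} consists of distributions $\nu_1,\dots,\nu_T$, where $\nu_1$ is the initial distribution, and functions $V_1^*,\dots,V_T^*$ with values in $[0,1]$. We set $V^*_{T+1}=0$. Both may come from an expert, but they need not. Their errors for a policy $\pi$ are
\[
D(\nu,\pi)=\frac1T\sum_{t=1}^T\|\nu_t-d_t^\pi\|_1,
\qquad
E(V^*,\pi)=\max_t\|V_t^*-V_t^\pi\|_\infty .
\]
Let $D\in(0,1]$ and $E\in(0,\frac12]$. A \emph{$(D,E)$-instance} consists of an MDP, advice, a known class $\Pi$ of Markov policies, and an unknown $\pi'\in\Pi$ with $D(\nu,\pi')\le D$ and $E(V^*,\pi')\le E$. The learner may output any randomized, history-dependent policy $\hat\pi$. Its \emph{excess cost} is $\Ex J(\hat\pi)-J(\pi')$.

Data come in \emph{episodes of $m$ rollouts}. The learner picks $t$, receives $s\sim\nu_t$, and acts, observing states and costs. It may end the rollout at any state $s'$ and receive one fresh unbiased estimate in $[0,1]$ of $V^*(s')$, for instance by letting the expert finish. It may then begin another rollout from any state visited in this episode, up to $m$ rollouts in all. States from earlier episodes cannot be restored. As stated in \cite{RB14}, both \agg and \nrpi use $m=1$. Throughout, we let
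\[
q=\max\{1,\,2\lfloor m/2\rfloor\}.
\]

\subsection{Algorithm: \drpi}

Let $\pi_i$ be the current policy. The loss of \nrpi, summed over time, is
\[
L_i(\pi)=\sum_{t=1}^T\ip{\nu_t}{C_t^\pi+P_t^\pi V_{t+1}^{\pi_i}}.
\]
\agg instead minimizes the \emph{advantage} $B_t^\pi=C_t^\pi+P_t^\pi V^*_{t+1}-V_t^*$ over the learner's states. The advantage is affine in $\pi$, and the comparator satisfies $|B_t^{\pi'}|\le2E$ everywhere.

If the learner's advantage were also small everywhere, its value function would be close to $V^*$, and errors in $\nu$ would do little harm. We therefore penalize the \emph{size} of the advantage. A \emph{penalty with threshold $h$} is a function $\Psi_t^\pi(s)\ge0$, convex in $\pi$, such that
\begin{equation}\label{eq:pen}
|B_t^\pi(s)|\le h+\Psi_t^\pi(s).
\end{equation}
Consider starting from $\nu$, optionally taking one step with a policy $\rho$, and then following $\pi_i$. The total penalty of $\pi$ on the states reached in this way is
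\[
H_i(\rho,\pi)=\sum_{2\le u\le t\le T}\ip{(\nu_{u-1}P^\rho_{u-1}+\nu_u)P^{\pi_i}_{u\to t}}{\Psi_t^\pi}.
\]
\drpi gives the online learner the loss
\begin{equation}\label{eq:loss}
\ell_i(\pi)=L_i(\pi)+H_i(\pi_i,\pi)-H_i(\pi,\pi_i).
\end{equation}
The second term charges $\pi$ for having a large advantage where the learner goes. The third rewards $\pi$ for steering toward states where the learner has a large advantage. The two cancel at $\pi=\pi_i$. Since $H_i$ is affine in its first argument and convex in its second, $\ell_i$ is convex.

\begin{algorithm}
\begin{algorithmic}
\STATE Choose a penalty $\Psi$, and $\pi_1$ in the convex hull of $\Pi$ (mixing independently at each step).
\FOR{$i=1$ \textbf{to} $N$}
\STATE For each $t$: start from $\nu_t$, explore one action, and follow $\pi_i$ to the end.
\STATE For each $2\le u\le t\le T$: follow $\pi_i$ up to time $t$ in three episodes, starting from $\nu_u$, from $\nu_{u-1}$, and from $\nu_{u-1}$ with an exploratory first action.
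\STATE At each time-$t$ state so reached, launch several rollouts to estimate $\Psi$ and its gradient.
\STATE Pass the estimated gradient of \eqref{eq:loss} to an online learner to obtain $\pi_{i+1}$.
\ENDFOR
\STATE \textbf{Return} $\overline\pi$, which follows one uniformly chosen $\pi_i$ for the whole trajectory.
\end{algorithmic}
\caption{\drpi: Doubly Robust Policy Iteration}
\end{algorithm}

\subsection{Estimating the Penalty from Rollouts}

One rollout from $s$ gives an unbiased estimate of $B^\pi_t(s)$ for all $\pi$ at once. Multiplying $q$ independent estimates gives an unbiased estimate of its $q$th power. For $q=2$ this is Baird's double sampling \cite{Baird95}. So for $m\ge2$ we use the \emph{power penalty} $\Psi=B^q/h^{q-1}$, which satisfies \eqref{eq:pen} because $q$ is even. With many rollouts we can estimate the advantage accurately and use the \emph{hinge penalty} $\Psi=(|B|-h)_+$.

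\subsection{Analysis}

Let $\epsilon_{\rm regret}=\frac1N\sum_{i=1}^N[\ell_i(\pi_i)-\ell_i(\pi')]$ be the average online regret to $\pi'$.

\begin{theorem}\label{thm:red}
For any penalty with threshold $h$ and any $\pi'\in\Pi$, after $N$ iterations of \drpi,
\[
J(\overline\pi)\le J(\pi')+\epsilon_{\rm regret}
+2T^2\Big(h\,D(\nu,\pi')+\max_{t,s}\Psi_t^{\pi'}(s)\Big).
\]
On a $(D,E)$-instance, the last term is at most $4T^2DE$ for the hinge penalty with $h=2E$. It is at most $8T^2D^{1-1/q}E$ for the power penalty with $h=2ED^{-1/q}$.
\end{theorem}

All proofs are in the Appendix. The guarantee carries over to finite samples, with no dependence on the number of states. Part (b) below also trades samples for accuracy by treating $k$ steps as one.

\begin{theorem}\label{thm:fin}
Let $\Pi$ be finite and $\eta\in(0,1)$. There are learners with the following guarantees on every $(D,E)$-instance.
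\begin{enumerate}
\item[(a)] For each fixed $m$, using ${\rm poly}(T,|A|,\log|\Pi|,1/\eta)$ episodes of $m$ rollouts, the excess cost is at most
\[
\min\{TD,\ 2TE,\ 8T^2D^{1-1/q}E\}+\eta .
\]
\item[(b)] For each integer $1\le k\le T$, using ${\rm poly}(T,|A|^k,\log|\Pi|,1/\eta)$ rollouts in total with no limit per episode, the excess cost is at most
\[
12\min\{1,TD/k\}\min\{1,TE/k\}+\eta .
\]
\end{enumerate}
\end{theorem}

The first two terms in (a) are those of \nrpi and \agg. With $k=1$, the bound in (b) is their product, up to a constant.

\subsection{Discussion}

\paragraph{Comparison to doubly robust estimation:} Products of a distribution error and a value error are familiar in off-policy evaluation and optimization \cite{DLL11,KU20,XYWL21}, from which we borrow the name. There, both estimates concern the policy being evaluated. Our advice concerns one unknown policy and may be badly wrong for every other, including the learner's iterates. We also have no access to density ratios.

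\paragraph{Comparison to other uses of an imperfect expert:} LOLS \cite{CKADL15} mixes expert and learner rollouts, and bounds a combination of the regrets to the expert and to one-step deviations. THOR \cite{SBB18} reduces the effect of an inexact cost-to-go by planning several steps ahead. Cheng et al.\ \cite{CKA20} extend the analysis of \agg to general baseline functions. These guarantees do not multiply the errors of the two kinds of advice.

\paragraph{Comparison to agnostic learning with resets:} Krishnamurthy et al.\ \cite{KLS25} and Li \cite{Li26} show that resets with bounded concentrability do not make policy search sample-efficient. The former also show that adding the ability to revisit states does so in Block MDPs with few latent states, under pushforward concentrability. We assume no such structure and ask how small the remaining error can be. The grouping of steps in Theorem~\ref{thm:fin}(b) is the device used in Li's BlockPSDP.

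\section{Lower Bounds via Moment Matching}

Repeated rollouts usually serve to reduce variance, and more episodes could do the same. Here they serve a different purpose. An action that is slightly worse on average may be slightly worse everywhere, which is consistent with small $E$. Or it may be much worse on rare states, which is consistent with small $D$. When states never recur, $m$ rollouts reveal only $m$ moments of the advantage, and the two explanations can share those moments.

We use this ambiguity to charge the learner whenever two of its answers contradict each other, without revealing which is right. Such checks force it to act consistently with a single policy in the class. A separate trap then charges it for consistently following the wrong policy.

\subsection{Analysis}

\begin{theorem}\label{thm:lbm}
For each $m\ge1$ there are constants $c_m,C_m>0$ with the following property. Let $T\ge C_mk^2$ and $(nm+1)T\le2^{k-2}$. For every learner that uses $n$ episodes of $m$ rollouts, there is a $(D,E)$-instance with $|A|=4$ and $|\Pi|=2^k$ on which its excess cost is at least
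\[
c_mk^{-4}\min\{D,\ TD^{1-1/q}E\}.
\]
For $m=1$, there is also such an instance on which it is at least $c_1k^{-4}\min\{1,TD,TE\}$.
\end{theorem}

We may take $k=O(\log(nmT))$, and the theorem covers up to $2^{\Omega(\sqrt T)}$ episodes for fixed $m$. Hence the exponents in Theorem~\ref{thm:fin}(a) are optimal for every $m$. For $m=1$ the horizon dependence is optimal too: in the worst case, no sample-efficient method improves on the better of \agg and \nrpi by more than logarithmic factors.

Revisiting states freely does not get below the product.

\begin{theorem}\label{thm:lbinf}
Let $T\ge2k+2$ and $n+T\le2^{k-1}$. Consider any learner that knows the advice and samples $n$ transitions at state-action pairs of its choice. There is a $(D,E)$-instance with $|A|=2$ and $|\Pi|=2^k$ on which its excess cost is at least
\[
2^{-9}\min\{1,TD/k\}\min\{1,TE/k\}.
\]
\end{theorem}

Suppose there are two actions, and $n$ lies between a fixed polynomial in $T,\log|\Pi|,1/D,1/E$ and a small constant times $\min\{|\Pi|,2^{T/2}\}$. By Theorems~\ref{thm:fin}(b) and~\ref{thm:lbinf}, the minimax excess cost with $n$ transitions, over classes of size $|\Pi|$, is then
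\[
\Theta\Big(\min\Big\{1,\frac{TD}{\log n}\Big\}\cdot\min\Big\{1,\frac{TE}{\log n}\Big\}\Big).
\]
In both lower bounds, $\nu$ and $V^*$ can be generated by a single expert who has one action that the learner lacks.

\section{Discussion and Future Work}

\paragraph{Contribution.} An expert's states and its cost-to-go are worth more together than separately. Using them together requires a loss that is nonlinear in the advantage, and hence more than one rollout per state. The resulting problem is still convex, so it keeps the main benefit of \cite{RB14}: any no-regret learner can be used.

\paragraph{Limitations.} For fixed $m\ge2$, our upper and lower bounds differ by a factor of up to $T$, besides logarithms, and the degree of the polynomial in Theorem~\ref{thm:fin}(a) grows with $m$. The error $E$ is a supremum over states, although the proof of Theorem~\ref{thm:red} uses only averages of the comparator's penalty (see \eqref{eq:step}). Theorem~\ref{thm:lbm} needs a very large state space. The learner in Theorem~\ref{thm:fin} takes time linear in $|\Pi|$.

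\paragraph{Future Work.} The exact horizon dependence for fixed $m\ge2$ is open. It also remains to be tested whether the two-rollout version of \drpi, which needs only a squared advantage, helps in practice.

\newpage
\section*{Appendix: Proofs and Detailed Bounds}

We give three lemmas, then the upper bounds, and then the lower bounds.

\section*{Lemmas}

The first lemma expresses exactly what the loss of \nrpi leaves out.

\begin{lemma}\label{lem:id}
Write $\sigma=\pi_i$, $e_t=d_t^{\pi'}-\nu_t$ and $r_u=\nu_{u-1}P^{\pi'}_{u-1}-\nu_u$. Then $\|r_u\|_1\le\|e_{u-1}\|_1+\|e_u\|_1$, and
\[
J(\sigma)-J(\pi')=L_i(\sigma)-L_i(\pi')
+\sum_{2\le u\le t\le T}\ip{r_uP^\sigma_{u\to t}}{B_t^\sigma}
-\sum_{t=2}^T\ip{e_t}{B_t^{\pi'}}.
\]
\end{lemma}
\begin{proof}
We have $r_u=e_u-e_{u-1}P^{\pi'}_{u-1}$, which gives the first claim. Let $f_t=V_t^\sigma-C_t^{\pi'}-P_t^{\pi'}V^\sigma_{t+1}$. Telescoping gives the performance difference lemma \cite{KL02}:
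\begin{equation}\label{eq:pdl}
J(\sigma)-J(\pi')=\sum_t\ip{d_t^{\pi'}}{f_t}=L_i(\sigma)-L_i(\pi')+\sum_t\ip{e_t}{f_t}.
\end{equation}
With $\Delta_t=V_t^\sigma-V_t^*$ we have $f_t=\Delta_t-P_t^{\pi'}\Delta_{t+1}-B_t^{\pi'}$. Since $e_1=0$ and $\Delta_{T+1}=0$, summation by parts gives
\[
\sum_t\ip{e_t}{f_t}=\sum_{u=2}^T\ip{r_u}{\Delta_u}-\sum_{t=2}^T\ip{e_t}{B_t^{\pi'}}.
\]
Finally $\Delta_u=B_u^\sigma+P_u^\sigma\Delta_{u+1}$, so $\Delta_u=\sum_{t\ge u}P^\sigma_{u\to t}B_t^\sigma$.
\end{proof}

The second lemma makes a rare large effect look like a common small one. Moment matching is a classical technique for lower bounds in statistics \cite{LNS99}.

\begin{lemma}\label{lem:mom}
Let $b=\min\{\frac12,ED^{-1/q}\}$, so that $b\ge E$. There are finitely supported distributions $U$ and $W'$ on $[-E,E]$, and $W$ on $[-b,b]$, such that:
\begin{enumerate}
\item[(i)] $U$ has mean zero and $\|W-U\|_1\le D$;
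\item[(ii)] $W$ and $W'$ have the same moments up to order $m$;
\item[(iii)] their common mean $\phi$ satisfies $cDb/3\le\phi\le E$, where $c>0$ depends only on $m$.
\end{enumerate}
If $m=1$, then $W$ is supported on $[-E,b]$.
\end{lemma}
\begin{proof}
If $m=1$, let $\bar m=1$ and let $S$ be the point mass at $b$. Otherwise let $\bar m=q+1$, which is odd and at least $\max\{m,3\}$. In that case let $S$ put mass $w=1/(1+2^{-\bar m})$ on $b/2$ and the rest on $-b$. Its moment of order $\bar m$ is zero, and its mean is $wb(\frac12-2^{-\bar m})\ge b/3$. In both cases $1\le b/E\le D^{-1/q}$ implies
\begin{equation}\label{eq:spike}
D\,\big|\Ex_{Y\sim S}(Y/E)^j\big|\le1\qquad\text{for }0\le j\le\bar m .
\end{equation}

Fix distinct points $y_0,\dots,y_{\bar m}\in[-1,1]$ that sum to zero. Let $\lambda_0,\dots,\lambda_{\bar m}$ be their Lagrange basis polynomials, and let $\Lambda\ge1$ bound the sum of the absolute coefficients of each. Put $c=1/(2(\bar m+1)\Lambda)$. Let $U$ be uniform on the points $Ey_i$, and define
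\[
W=(1-cD)U+cD\,S,\qquad W'(Ey_i)=\Ex_{Y\sim W}\,\lambda_i(Y/E).
\]
By \eqref{eq:spike}, $W'(Ey_i)\ge\frac1{2(\bar m+1)}-c\Lambda=0$. Interpolation is exact up to degree $\bar m$, so $W'$ has mass one and (ii) holds. For (i), $\|W-U\|_1\le2cD\le D$. For (iii), $\phi$ is $cD$ times the mean of $S$, and it is also the mean of a distribution on $[-E,E]$.
\end{proof}

The third lemma is the random-decoder argument of \cite{SDMMS21,KLS25}. It lets us build an MDP from a partially observed process. Let the process have a finite set $Z$ of hidden states and an observation map from $Z$ onto a set $O$. For each $o\in O$, partition a set of tags $[M]$ uniformly at random into equal parts, one for each hidden state with observation $o$. On entering a hidden state, display its observation together with a uniform tag from its part. For each partition this is an MDP on $O\times[M]$. For policies that ignore tags, it preserves values and $L_1$ distances between state distributions.

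\begin{lemma}\label{lem:tag}
Suppose an interaction enters at most $n'$ states, not counting restorations. Averaged over the partition, its transcript is within total variation $2n'^2|Z|/M$ of the transcript in which all tags are independent and uniform.
\end{lemma}
\begin{proof}
Generate the partition for $o$ by applying a uniform permutation to a fixed partition. Each entry draws an index from a fixed part, of size at least $M/|Z|$, and displays its image. Except with probability $n'^2|Z|/M$, no index is drawn twice for the same $o$. Until that happens, each new tag is uniform among the tags unused for $o$, whatever the hidden state. Such tags can be coupled with independent uniform tags except with probability $n'^2/M$.
\end{proof}

\section*{\drpi Reduction Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Fix $i$ and use the notation of Lemma~\ref{lem:id}. Pointwise, $|r_u|\le\nu_{u-1}P^{\pi'}_{u-1}+\nu_u$. Also $\sum_u\|r_u\|_1\le2TD(\nu,\pi')$. By \eqref{eq:pen},
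\[
\sum_{2\le u\le t\le T}\ip{r_uP^\sigma_{u\to t}}{B_t^\sigma}
\le\sum_{2\le u\le t\le T}\ip{|r_u|P^\sigma_{u\to t}}{h+\Psi_t^\sigma}
\le2T(T-1)hD(\nu,\pi')+H_i(\pi',\sigma).
\]
In the same way,
\[
-\sum_{t=2}^T\ip{e_t}{B_t^{\pi'}}\le ThD(\nu,\pi')+\sum_{t=2}^T\ip{\nu_t+d_t^{\pi'}}{\Psi_t^{\pi'}}.
\]
The definition \eqref{eq:loss} gives $L_i(\sigma)-L_i(\pi')+H_i(\pi',\sigma)=\ell_i(\sigma)-\ell_i(\pi')+H_i(\sigma,\pi')$. Substituting into Lemma~\ref{lem:id},
\begin{equation}\label{eq:step}
J(\sigma)-J(\pi')\le\ell_i(\sigma)-\ell_i(\pi')+2T^2hD(\nu,\pi')
+H_i(\sigma,\pi')+\sum_{t=2}^T\ip{\nu_t+d_t^{\pi'}}{\Psi_t^{\pi'}}.
\end{equation}
The last two terms integrate $\Psi^{\pi'}$ against measures of total mass $T(T-1)+2(T-1)\le2T^2$. Averaging over $i$ proves the first claim.

The Bellman equation for $\pi'$ gives $|B_t^{\pi'}|\le2E$. So the hinge penalty of $\pi'$ vanishes when $h=2E$. For the power penalty with $h=2ED^{-1/q}$, both $hD$ and $(2E)^q/h^{q-1}$ equal $2ED^{1-1/q}$.
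\end{proof}

\section*{Finite Sample \drpi}

\begin{proof}[Proof of Theorem~\ref{thm:fin}]
It suffices to prove the bounds with $O(\eta)$ in place of $\eta$. We may therefore increase $E$ so that $E\ge\eta/(2T^2)$, which makes $1/h$ polynomial.

We keep a distribution $p_i$ on $\Pi$, and let $\sigma=\pi_i$ draw a fresh policy from $p_i$ at each step. Each iteration produces a vector $(g_i(\pi))_{\pi\in\Pi}$, which we extend linearly to mixtures. If $|g_i|\le g_{\max}$, exponential weights \cite[Theorem~2.2]{CBL06} ensures for every such sequence that
\begin{equation}\label{eq:hedge}
\frac1N\sum_{i=1}^N[g_i(\pi_i)-g_i(\pi')]\le g_{\max}\sqrt{2\ln|\Pi|/N}.
\end{equation}

\emph{One rollout.} Let $K=|A|$. For a uniformly random action $a$ at a state $s$, let $\omega(\pi)=K\pi(a|s)$ be the importance weight. To estimate the advantage at $s$, toss a fair coin. On heads, take a uniform action, observe its cost $c$ and an estimate $v$ of $V^*$ at the next state, and set $\hat B(\pi)=2\omega(\pi)(c+v)$. On tails, obtain an estimate $v$ of $V^*(s)$ and set $\hat B(\pi)=-2v$. Then $\Ex\hat B(\pi)=B_t^\pi(s)$ and $|\hat B|\le4K$.

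\emph{The penalty.} From independent copies $\hat B_1,\hat B_2,\dots$ at $s$, we form a scalar $\hat\Psi$ and a vector $\hat\Gamma$ with
\begin{equation}\label{eq:est}
\Ex\hat\Psi=\Psi_t^\sigma(s),\qquad
\Ex[\hat\Gamma(\sigma)-\hat\Gamma(\pi)]\ge\Psi_t^\sigma(s)-\Psi_t^\pi(s).
\end{equation}
For the power penalty, use $q\le m$ copies and take
\[
\hat\Psi=h^{1-q}\prod_{j\le q}\hat B_j(\sigma),\qquad
\hat\Gamma(\pi)=qh^{1-q}\,\hat B_q(\pi)\prod_{j<q}\hat B_j(\sigma).
\]
Independence and the convexity of $y\mapsto y^q$ give \eqref{eq:est}.

For the hinge, let $\tilde B$ be the average of $M=\lceil(8KT^2/\eta)^2\rceil$ copies. We use the penalty $\Psi_t^\pi(s)=\Ex(|\tilde B(\pi)|-2E)_+$. It is convex, and by Jensen's inequality it satisfies \eqref{eq:pen} with $h=2E$. Moreover,
\[
\Psi^{\pi'}_t(s)\le\Ex|\tilde B(\pi')-B^{\pi'}_t(s)|\le4K/\sqrt M\le\eta/(2T^2).
\]
Take $\hat\Psi=(|\tilde B(\sigma)|-2E)_+$ and $\hat\Gamma=\lambda\tilde B$, where $\lambda\in[-1,1]$ is a subgradient of the hinge at $\tilde B(\sigma)$. Convexity again gives \eqref{eq:est}.

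\emph{The loss.} Let $g_i(\pi)$ be the sum of the following terms, each computed from its own episode.
\begin{itemize}
\item For each $t$: $\omega(\pi)$ times the total cost of starting from $\nu_t$, taking a uniform action, and following $\sigma$.
\item For each $2\le u\le t\le T$ and each of the starts $\nu_{u-1}$ and $\nu_u$: $\hat\Gamma(\pi)$ at the state that $\sigma$ reaches at time $t$.
\item For each $2\le u\le t\le T$: $-\omega(\pi)\hat\Psi$, where we start from $\nu_{u-1}$, take a uniform action with weight $\omega$, follow $\sigma$, and compute $\hat\Psi$ at time $t$.
\end{itemize}
The part of $H_i(\pi,\sigma)$ that starts from $\nu_u$ does not depend on $\pi$. Hence, given the past, \eqref{eq:est} yields
\[
\Ex[g_i(\sigma)-g_i(\pi')]\ge\ell_i(\sigma)-\ell_i(\pi').
\]
We have $g_{\max}=O(TK+qT^2K(4K)^qh^{1-q})$ for the power penalty and $g_{\max}=O(T^2K^2)$ for the hinge. By \eqref{eq:hedge}, polynomially many iterations give $\Ex\,\epsilon_{\rm regret}\le\eta$. Theorem~\ref{thm:red} then bounds the excess cost by $8T^2D^{1-1/q}E+O(\eta)$ when $m\ge2$, and by $4T^2DE+O(\eta)$ with unrestricted rollouts.

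\emph{The first-order bounds.} These are the arguments of \cite{RB14}. In \eqref{eq:pdl} we have $|f_t|\le1$, so using the loss $L_i$ alone gives excess cost $TD+\eta$. Next,
\[
J(\sigma)=\ip{\nu_1}{V_1^*}+\sum_t\ip{d_t^\sigma}{B_t^\sigma},\qquad \ip{\nu_1}{V_1^*}\le J(\pi')+E.
\]
The loss $\pi\mapsto\sum_t\ip{d_t^\sigma}{B_t^\pi}$ is at most $(2T-1)E$ at $\pi'$, because $|B_T^{\pi'}|\le E$. Using it gives excess cost $2TE+\eta$. Both losses are estimated with one rollout per episode. Choosing the best of the three methods proves (a). For $m=1$ the third term of the minimum is redundant.

\emph{Grouping steps.} Begin a stage at time $1$ and at each later time in a fixed residue class modulo $k$. There are $T'\le T/k+2\le3T/k$ stages, each of length at most $k$. For some residue, the sum of $\|e_t\|_1$ over the stage starts is at most $TD/k$. Let $\sigma$ draw a fresh policy from $p_i$ once per stage.

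The cost and kernel of a stage are linear in $p_i$. Exploring a stage with uniform actions gives the weight $\omega(\pi)=\prod_j|A|\pi(a_j|s_j)\le|A|^k$ for $\pi\in\Pi$, extended linearly to mixtures. So Lemma~\ref{lem:id}, Theorem~\ref{thm:red} and the estimates above apply to stages, with $K=|A|^k$. Writing $x=TD/k$ and $y=TE/k$, the three methods have excess cost at most
\[
x,\qquad 2T'E\le6y,\qquad 4T'xE\le12xy,
\]
each up to $O(\eta)$. Any policy has excess cost at most $1$. Run the methods for all $k$ residues and select among the outputs by Monte Carlo evaluation, at a further expected cost of $\eta$. Since $\min\{1,x,y,xy\}=\min\{1,x\}\min\{1,y\}$, this proves (b).
\end{proof}

\section*{Lower Bound with $m$ Rollouts}

\begin{proof}[Proof of Theorem~\ref{thm:lbm}]
We build a partially observed process for each secret $\theta\in\{0,1\}^k$, and apply Lemma~\ref{lem:tag} at the end. Take $U,W,W',b,\phi$ from Lemma~\ref{lem:mom}.

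\emph{Step 1: a round of questions.} Identify $\{0,1\}^k$ with the field $\mathbb F_{2^k}$. For $x\in\mathbb F_{2^k}^{m+1}$, let $f_x(z)$ be the first bit of $\sum_{j=0}^mx_jz^j$. For uniform $x$, the values of $f_x$ at any $m+1$ distinct points are independent fair bits. Horner's rule computes $f_x(z)$ from the bits of $z$ by a circuit of $G=O(mk^2)$ two-input gates. Its wiring is fixed, and only its truth tables depend on $x$. Order the gates topologically, with the output gate last.

A round has $T_0=1+k+G$ steps and begins with a fresh uniform $x$. Actions are pairs of bits, and in the first $k+1$ steps only the first bit is read.
\begin{itemize}
\item At step $1$ the agent sees $x$ and gives an answer $a$.
\item At steps $2,\dots,k+1$ it is not shown $x$, and it declares a word $z$, one bit at a time.
\item At each remaining step it sees $x$ and claims values for the two inputs of the next gate.
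\end{itemize}
The policy $\pi_\theta$ answers $f_x(\theta)$, declares $\theta$, and reports the true gate inputs for $\theta$. Let $\Pi$ consist of these $2^k$ policies.

A \emph{check} compares a bit $\alpha$ produced at some step $u$ with a bit $\beta$ produced at a later step $t$. Each bit is a function of $x$ and the action at that step. There is one check for each gate input. It compares the claimed value with its source, which is either a declared bit or an earlier gate applied to its own claimed inputs. One further check compares $a$ with the last gate applied to its claimed inputs. As in the Cook--Levin construction, if all $2G+1$ checks pass then $a=f_x(z)$. In each check, $\pi_\theta$ produces the same bit at both steps, and we call this bit $\alpha^\theta$.

\emph{Step 2: the dynamics.} Put
\[
\kappa=b,\qquad \gamma=\frac{\phi}{2(2G+1)},\qquad
R=\min\{\lfloor T/T_0\rfloor,\ \lceil1/(4\kappa)\rceil\}.
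\]
Choose $C_m$ so that $T\ge T_0$. The process consists of $R$ rounds followed by idle steps. Each round is \emph{settled} once, using a number $Y$ defined below. With probability $\kappa+Y$ the agent crashes: it pays $1$ and enters a cost-free absorbing state. Otherwise it waits for the next round, in a state with no hidden content. There are no other costs. The agent observes the time, whether it is playing, waiting or crashed, and $x$ as described above while it is playing.

At the start of each round a hidden mode is drawn independently.
\begin{itemize}
\item \emph{Trap mode} has probability $\frac12$. The hidden state holds $x$, a fair sign $\xi$, and the answers so far. The round is settled at step $k+1$, with $Y=\gamma(-1)^{a+f_x(z)}$ if $z\ne\theta$, and $Y=\gamma\xi$ if $z=\theta$.
\item Otherwise the mode is a uniformly chosen check, with steps $u<t$. The hidden state holds only $x$, the check, and, after step $u$, a pair $(Y_+,Y_-)$ with $|Y_+|\le E$. At step $u$ this pair is drawn from $U\otimes W$ if $\alpha=\alpha^\theta$, and from $W'\otimes U$ otherwise. The round is settled at step $t$, with $Y=Y_+$ if $\beta=\alpha^\theta$, and $Y=Y_-$ otherwise.
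\end{itemize}
Thus a passed check uses a variable with law $U$, and a failed check uses an independent variable with law $W$ or $W'$. Steps 3--5 use only the following facts about $\kappa$:
\begin{equation}\label{eq:kappa}
0\le\kappa+Y\le1,\qquad \gamma\le\phi\le E\le\kappa,\qquad \kappa(R-1)\le\tfrac14 .
\end{equation}

\emph{Step 3: the advice.} Let $\nu_t$ be the state distribution of $\pi_\theta$ in the process with $W$ replaced by $U$. This policy never uses $Y_-$, so $\|\nu_t-d_t^{\pi_\theta}\|_1\le\|W-U\|_1\le D$.

Let $V^*=0$ after a crash. Otherwise let $V^*(s)=1-(1-\kappa)^r$, where $r$ is the number of unsettled rounds. This is a function of the observation, so we may reveal it exactly. A fresh round played by $\pi_\theta$ has $\Ex Y=0$. Therefore $V^{\pi_\theta}=V^*$ at waiting and crashed states, and at playing states
\[
V^{\pi_\theta}(s)-V^*(s)=(1-\kappa)^{r-1}\,\Ex[Y\mid s,\pi_\theta].
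\]
The conditional mean is $0$, $Y_+$ or $\pm\gamma$. So $E(V^*,\pi_\theta)\le E$, and we take $\pi'=\pi_\theta$. Both pieces of advice belong to an expert whose private action behaves like that of $\pi_\theta$, except that it draws from $U\otimes U$ and settles with $Y=0$.

\emph{Step 4: the secret stays hidden.} Append one run of the output policy to the training transcript. A \emph{hit} occurs if $\theta$ is declared in a round that was played from its first step.

Define a reference law $\mathbb P_0$, independent of $\theta$, by changing the rules as follows.
\begin{itemize}
\item In a check, step $u$ draws one variable from $U$ for passing and one from $W$ for failing. If the episode starts after step $u$, each value of $\beta$ has its own independent variable from $U$.
\item A trap played from step $1$ always uses $Y=\gamma(-1)^{a+f_x(z)}$. If the episode starts later in the trap, each possible sequence of remaining declared bits has its own independent fair sign, multiplied by $\gamma$.
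\end{itemize}
At the start of an episode, the status, the mode and $x$ keep their law under $\nu$, which does not depend on $\theta$.

We claim that a transcript without a hit has the same probability under the true law $\mathbb P_\theta$ and under $\mathbb P_0$. This probability is the product of the learner's decision probabilities, which are common to both laws, and the probability of the observations when those decisions are held fixed. Call one draw of $x$ and the mode, together with all continuations from it within that round, a \emph{copy} of the round. Distinct copies use independent hidden variables, so the second factor is a product over copies.

A copy is settled at most $m$ times, at most once per rollout. Given its hidden variables, the probability of its outcomes is a product of at most $m$ factors, each of the form $\kappa+Y$ or $1-\kappa-Y$. We compare the expectation of this product under the two laws, mode by mode.
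\begin{itemize}
\item In a check, condition on $x$. The product is a polynomial of degree at most $m$ in independent variables, with a new pair for each execution of step $u$. The two laws differ only in replacing $W$ by $W'$ for some of these variables. By Lemma~\ref{lem:mom}(ii) the expectations agree.
\item In a trap played from step $1$, the rules agree unless there is a hit.
\item In a trap entered later from $\nu$, the value $x$ is never shown, and $a=f_x(\theta)$. At most $m$ distinct words are completed. Those other than $\theta$ receive the signs $(-1)^{f_x(\theta)+f_x(z)}$, which are independent and fair by $(m+1)$-wise independence. The word $\theta$ receives the independent sign $\xi$. This is the law under $\mathbb P_0$.
\end{itemize}
The claim follows. A transcript declares at most $(nm+1)R\le2^{k-2}$ words. So some $\theta$ has $\mathbb P_0(\text{hit})\le\frac14$, and by the claim $\mathbb P_\theta(\text{hit})\le\frac14$. Fix this $\theta$.

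\emph{Step 5: every wrong word is costly.} Consider a round of the final run. Condition on the past, on $x$, and on the policy's randomness. Until the round is settled, the observations do not depend on the mode. So the actions that the policy would take while playing form one fixed sequence. Suppose this sequence fails $F$ checks. Averaging over the mode and the hidden variables gives
\[
\Ex Y=\gamma\Big(\tfrac12(-1)^{a+f_x(z)}\mathbf 1[z\ne\theta]+F\Big).
\]
If $F=0$, then $a=f_x(z)$. Hence in all cases $\frac\gamma2\mathbf 1[z\ne\theta]\le\Ex Y\le\phi\le\kappa$.

Let $S_j$ be the event that the final run has no crash before round $j$. By \eqref{eq:kappa}, $\mathbb P_\theta(S_j)\ge1-2\kappa(R-1)\ge\frac12$ for $j\le R$. So with probability at least $\frac14$, round $j$ is reached and its word differs from $\theta$. Writing $Y_j$ for the number that settles round $j$, we get $\Ex[\mathbf 1_{S_j}Y_j]\ge\gamma/8$. Unrolling the recursion $\mathbb P_\theta(S_{j+1})=(1-\kappa)\mathbb P_\theta(S_j)-\Ex[\mathbf 1_{S_j}Y_j]$ gives
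\[
\Ex J(\hat\pi)-J(\pi_\theta)=\sum_{j=1}^R(1-\kappa)^{R-j}\,\Ex[\mathbf 1_{S_j}Y_j]\ge\frac{3R\gamma}{32}.
\]

\emph{Step 6: conclusion.} The sets of hidden states and observations do not depend on $\theta$. Choose $M$ in Lemma~\ref{lem:tag} so that the total variation, including the final run, is at most $R\gamma/32$. Any learner for the tagged MDPs becomes a learner for our process when it is fed independent uniform tags. So for some $\theta$ and some partition, its excess cost is at least $R\gamma/16$.

We have $R\ge\min\{T/(2T_0),1/(4\kappa)\}$ and $\gamma\ge cDb/(12T_0)$. With $\kappa=b$,
\[
R\gamma\ge\frac{cD}{48T_0}\min\Big\{\frac{2Tb}{T_0},1\Big\}
\ge\frac{c}{48T_0^2}\min\{D,\ TD^{1-1/q}E\}.
\]
Since $T_0=O(mk^2)$, the first bound follows.

For $m=1$, first replace $E$ by $\min\{D,E\}$, which only restricts the set of instances. Then $Db\ge E/2$. Since $W$ is supported on $[-E,b]$, we may take $\kappa=E$ in place of $b$, and \eqref{eq:kappa} still holds. Now $R\gamma\ge\frac{c}{96T_0^2}\min\{TE,1\}$, which gives the second bound.
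\end{proof}

\section*{Lower Bound with Unrestricted Rollouts}

\begin{proof}[Proof of Theorem~\ref{thm:lbinf}]
Let $R=\lfloor T/(2k+2)\rfloor\ge T/(8k)$, $\delta=\min\{D/2,1/R\}$ and $\epsilon=\min\{E,1/R\}$. The MDP has $2R$ blocks of $k+1$ steps, followed by idle steps. Between blocks the agent is either \emph{safe} or \emph{lost}, and it starts safe. In a \emph{lock} it types a word of $k$ bits, and the state records the prefix typed so far.
\begin{itemize}
\item At the first step of each of the first $R$ blocks, a safe agent enters a lock with probability $\delta$. It returns to safety if it types the secret $\theta$, and becomes lost otherwise.
\item At the first step of each of the last $R$ blocks, a lost agent enters a lock. It pays $\epsilon$ on completing any word other than $\theta$, and remains lost in either case.
\end{itemize}
Nothing else changes the agent's status or costs anything, so the total cost is at most $R\epsilon\le1$.

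Let $\pi_\theta$ type $\theta$ in every lock, so that $J(\pi_\theta)=0$. Let $\nu_t$ be the point mass on the safe state, and let $V^*=0$. This is the advice of an expert whose private action leads to safety at no cost. We have $\|\nu_t-d_t^{\pi_\theta}\|_1\le2\delta\le D$, and $V^{\pi_\theta}$ takes only the values $0$ and $\epsilon\le E$. So with $\Pi=\{\pi_\theta:\theta\in\{0,1\}^k\}$, each $\theta$ gives a $(D,E)$-instance.

Consider the reference MDP in which no word is correct. There, every policy has expected cost
\[
(1-(1-\delta)^R)R\epsilon\ge\tfrac12(R\delta)(R\epsilon).
\]
Couple training and one final run in the reference MDP with those in the MDP for $\theta$. They agree unless the word $\theta$ is completed. At most $n+T\le2^{k-1}$ words are completed, so each reference transcript is unchanged for at least half of the secrets. Averaging over $\theta$, some secret has excess cost at least $\frac14(R\delta)(R\epsilon)$. Finally, $R\delta\ge\frac1{16}\min\{1,TD/k\}$ and $R\epsilon\ge\frac18\min\{1,TE/k\}$.
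\end{proof}

\end{document}
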